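# Estimating binned galaxy correlation functions of any order in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galaxy correlation functions are measured by counting pairs, triplets, and larger tuples of objects in bins of separation. If each of $N_{\rm d}$ galaxies has of order $m$ neighbors within the largest separation, the $k$-point function involves of order $N_{\rm d}m^{k-1}$ tuples. Splitting the random catalog reduces the work spent on random objects, but all data tuples are still counted, and subsampling them increases the variance. We prove that this cost can be avoided at every order $k\ge2$, with sharp bins in all $k(k-1)/2$ side lengths. We construct a randomized algorithm whose mean outputs, for any input catalogs, are exactly the numerator and the denominator of the Landy–Szalay or Szapudi–Szalay estimator. For an arbitrary mask, and for clustering that obeys an integrable hierarchical bound, the variance added to the numerator is at most $\varepsilon$ times its Poisson variance. With $N_{\rm r}$ random objects and a bin of fixed shape and coverage, the expected cost is $O(N_{\rm r}+\varepsilon^{-1}N_{\rm d}(\log m)^{k(k-1)})$. The method splits the bin by resolution and relies on space having at most three dimensions. The result is asymptotic, and its constants are large.

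**Key words.** large-scale structure of Universe – Methods: statistical – Methods: data analysis

## 1. Introduction

Much of the cosmological information in a redshift survey is extracted from the correlation functions of the galaxy positions. The two-point function carries the baryon acoustic scale. The higher orders describe the non-Gaussian part of the density field and help to separate galaxy bias from cosmological parameters. These functions must be measured in the data and again in many mock catalogs, so their cost limits what can be analyzed.

The usual estimators compare a data catalog $D$ of $N_{\rm d}$ objects with a random catalog $R$ of $N_{\rm r}$ objects. In terms of normalized counts, the estimators of Landy & Szalay (1993) and Szapudi & Szalay (1998) are

$$\hat\xi=\frac{DD-2DR+RR}{RR},\qquad \hat\zeta=\frac{DDD-3DDR+3DRR-RRR}{RRR},\tag{1}$$

and similarly at higher order. The individual counts fluctuate strongly because of the survey edges, and these fluctuations cancel in the numerator. For unclustered data, what remains is the Poisson variance, roughly the inverse of the number of data tuples in the bin.

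Keihänen et al. (2019; hereafter K19) showed that the cancellation survives when $R$ is split into subcatalogs of size $N_{\rm d}$, and that it is lost when $R$ is diluted in the $RR$ count (see also Slepian & Eisenstein 2015). They optimized the split at fixed cost and pointed to higher orders as a further application. Other methods reduce the cost of the random terms by using the geometry of the mask or more regular point sets (Breton & de la Torre 2021; Dávila-Kurbán et al. 2021; Kerscher 2022). None of these affects the data term, which contains of order $N_{\rm d}m^{k-1}$ tuples when each object has $m$ neighbors. Even with a split catalog, direct triplet counting is too slow for the full Euclid survey (Euclid Collaboration: Veropalumbo et al. 2026).

The existing ways to speed up the data term each have a limitation.

- Tree and graph algorithms are exact but remain superlinear (Moore et al. 2001; Sabiu 2026). For pairs in a fixed volume, dual trees cost $N_{\rm d}^{5/3}$ (Chen et al. 2011), and range searching lowers the exponent to about $3/2$ (e.g., Agarwal et al. 2013).
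- Harmonic methods cost $N_{\rm d}m$ (Slepian & Eisenstein 2015; Philcox et al. 2022). They give the binned triangle counts only through a truncated series.
- Grid methods are nearly linear in the number of cells, but measure the gridded field (Szapudi et al. 2005; Slepian & Eisenstein 2016; Feng et al. 2026).
- Subsampling of tuples is unbiased. However, the numerator is a degenerate U-statistic in the unclustered limit, and keeping a fraction $\pi$ of the tuples multiplies its variance by at least about $1/\pi$ (Blom 1976; Shao et al. 2023). Near-linear compression is known for smooth kernels of order two (Domingo-Enrich et al. 2023), whereas a bin is discontinuous.

In this work we show that the entire estimator, including the data term, can be evaluated in near-linear time with negligible additional variance. This holds at every order, with every side of the configuration binned, and with no smoothing of the bin edges. When $m$ is proportional to $N_{\rm d}$, the cost drops from $N_{\rm d}^k$ to $N_{\rm d}$ times a power of $\log N_{\rm d}$.

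The construction uses several known ideas:

- random selection of a level in a telescoping sum (Giles 2008; Rhee & Glynn 2015);
- covering a thin spherical shell by flat boxes (Indyk et al. 1999; Aiger et al. 2020);
- unbiased summation by hashing at several resolutions (Charikar & Siminelakis 2019);
- the evaluation of tree-shaped joins (Yannakakis 1981);
- random signs for estimating the size of a join (Alon et al. 1999; Dobra et al. 2002).

Two observations are, to our knowledge, new. In three dimensions a single random direction estimates any one resolution level of a bin edge with bounded variance. Moreover, the cycles among the sides of a $k$-point configuration cost only a constant factor if the spanning tree is chosen by resolution.

Section 2 states the results. In Sect. 3 we construct the estimator and derive its bias and variance. Section 4 deals with the computation time and the denominator, and Sect. 5 gives our conclusions. The appendices contain the calculation of the edge cancellation and two supporting derivations.

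## 2. Theoretical results: bias and variance

### 2.1. General setting

Fix $k\ge2$ and write $N:=N_{\rm d}$, with $N_{\rm r}\ge N\ge2k$. Lengths are in units of the largest separation $r_{\max}$, and $r_{\min}\in(0,1)$ is fixed. We call the indices $1,\dots,k$ *slots*. A bin assigns to each pair of slots $e=(a,b)$, $a<b$, two radii $r_{\min}\le r_e^-<r_e^+\le1$. Its indicator is

$$\Theta(x_1,\dots,x_k):=\prod_{e=(a,b)}\Theta_e(x_a,x_b),\qquad \Theta_e(x,y):=\mathbf 1[r_e^-<|x-y|\le r_e^+].\tag{2}$$

For a function $f$ of $k$ points in $\mathbb R^3$ and a set $J$ of slots, let $U_J(f)$ be the average of $f$ over all tuples of distinct objects, taken from $D$ in the slots of $J$ and from $R$ in the other slots. Define

$$S(f;D,R):=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}U_J(f),\qquad S:=S(\Theta;D,R).\tag{3}$$

The Szapudi–Szalay estimator is $\hat\zeta:=S/U_\emptyset(\Theta)$. For $k=2,3$ it reduces to Eq. (1).

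We write $\langle\cdot\rangle$ for the mean over all randomness. The mean over the random numbers of the algorithm, with the catalogs held fixed, is $\langle\cdot\rangle_{\rm alg}$. We also write $(n)_j:=n(n-1)\cdots(n-j+1)$. An arithmetic operation on reals (including the floor), a random draw, and a hash-table operation each take constant expected time.

### 2.2. Assumptions on the survey and the clustering

As in K19, the catalog sizes are fixed. The data points $X_1,\dots,X_N$ are listed in random order, and each has distribution $P$, the normalized selection function. The random points are drawn independently from $P$, independently of the data. The algorithm does not need to know $P$.

The $j$-point moment $\omega_j$ of the density contrast is defined by

$$\Bigl\langle\bigotimes_{i=1}^j(\delta_{X_i}-P)\Bigr\rangle=\omega_j\,P^{\otimes j}.\tag{4}$$

Thus $\omega_1=0$, $\omega_2=\xi$, $\omega_3=\zeta$, and $\omega_4$ is the connected four-point function plus three products $\xi\xi$. We make two assumptions, with a constant $A\ge1$.

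**(A1)** The mean number density $N\,dP/dx$ is at most $m$, where $2\le m\le N$. The support of $P$ meets at most $AN$ cubes of the unit grid.

**(A2)** There is a symmetric function $\varphi\ge0$ such that

$$\int\varphi(x,y)\,P(dy)\le\frac AN\ \text{ for all }x,\qquad \varphi(x,y)\le\frac Am\ \text{ if }|x-y|\ge\frac{r_{\min}}2,\tag{5}$$

and, for $2\le j\le2k$,

$$|\omega_j(x_1,\dots,x_j)|\le A\sum_\Gamma\prod_{\{i,i'\}\in\Gamma}\varphi(x_i,x_{i'}).\tag{6}$$

The sum is over the simple graphs on $\{1,\dots,j\}$ that have no isolated vertex.

Assumption (A1) requires no regularity of the mask. Assumption (A2) is trivial for unclustered data. It also holds if the connected correlation functions are bounded by sums over trees of products of $\varphi$, as in hierarchical models (Fry 1984), because $\omega_j$ is a sum of products of connected functions.

The conditions in Eq. (5) hold for $\varphi=\psi(|x-y|)+1/N$ whenever $\psi$ is decreasing and $m\int\psi\,d^3x$ is bounded. The correlations may therefore diverge at small separations. Appendix B gives a clustered example with fixed $N$.

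From here on, $C$ denotes a constant that depends only on $k$, $r_{\min}$, and $A$. We define

$$G:=\int\Theta\,dP^{\otimes k}=:\theta\Bigl(\frac mN\Bigr)^{k-1},\qquad p:=\frac1{N^kG},\qquad\Lambda:=(\log m)^{k(k-1)},\tag{7}$$

and assume $G>0$. The number of data tuples in the bin is about $N^kG=\theta Nm^{k-1}$. For a large uniform survey, $\theta$ approaches the volume of the bin, $\int\Theta(0,x_2,\dots,x_k)\,dx_2\cdots dx_k$, which does not depend on $m$ or $N$.

The quantity $p$ is the Poisson variance, up to a symmetry factor. For unclustered data, ${\rm Var}(S/G)\ge(1-Cm/N)\,p$ for every size of the random catalog (Appendix B).

### 2.3. Results for the Szapudi–Szalay estimator

**Theorem 1.** *There is a randomized algorithm that takes the catalogs, the bin, the number $m$, and an integer $T\ge1$, and returns a number $Z$ with the following properties.*

*(a) For every pair of catalogs, $\langle Z\rangle_{\rm alg}=S$.*

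*(b) Under (A1) and (A2),*

$$\Bigl\langle\Bigl(\frac{Z-S}{G}\Bigr)^2\Bigr\rangle\le\frac{C\Lambda}{\theta T}\,p.\tag{8}$$

*(c) Under (A1) and (A2), the expected computation time is at most $C(N_{\rm r}+TN)$.*

By (a), $\langle Z\rangle=\langle S\rangle$ and ${\rm Var}\,Z={\rm Var}\,S+\langle(Z-S)^2\rangle$. For $0<\varepsilon\le1$, the choice $T=\lceil C\Lambda/(\theta\varepsilon)\rceil$ therefore gives

$${\rm Var}(Z/G)\le{\rm Var}(S/G)+\varepsilon p\qquad\text{in expected time}\qquad O\Bigl(N_{\rm r}+\frac{N(\log m)^{k(k-1)}}{\theta\varepsilon}\Bigr).\tag{9}$$

At fixed $\theta$ and $\varepsilon$, this is within a power of $\log m$ of the time needed to read the catalogs. The same accuracy holds for the ratio.

**Theorem 2.** *Within the same expected time one can compute $\tilde G$ such that $\langle\tilde G\rangle_{\rm alg}=U_\emptyset(\Theta)$ for every random catalog. Under (A1) and (A2), for every $t\ge1$,*

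$$\Bigl|\frac Z{\tilde G}-\hat\zeta\Bigr|\le Ct^2\Bigl(\frac{\Lambda p}{\theta T}\Bigr)^{1/2}\tag{10}$$

*with probability at least $1-3/t^2-C/(\theta N)$.*

### 2.4. Poisson and edge terms

The algorithm replaces $\Theta$ by a very irregular random function. We therefore need the edge terms to cancel for arbitrary functions, and in the presence of clustering. We call sets $W_1,\dots,W_k$ *separated* if they have diameter at most one and mutual distances at least $r_{\min}/2$.

**Lemma 1.** *Assume (A1) and (A2). Let $f$ be bounded and supported in a product $W_1\times\dots\times W_k$ of separated sets. Let $R'$ consist of $N$ independent points from $P$, independent of $D$. Then*

$$\langle S(f;D,R')^2\rangle\le CN^{-k}\int f^2\,dP^{\otimes k}.\tag{11}$$

*Also, the joint density of any $j\le k$ distinct objects of $D\cup R'$, relative to $P^{\otimes j}$, is at most $C$ where the objects lie in different sets $W_a$.*

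The proof is in Appendix A. The same function $f$ must be used in all $2^k$ counts of Eq. (3). Randomizing the counts separately would destroy the cancellation, as dilution does in K19.

## 3. Split bin

### 3.1. Splitting one side by resolution

Let $l_0$ be the least integer with $2^{l_0}\ge100k/r_{\min}$. Let $L$ be the least integer with $L\ge l_0$ and $16^L\ge m$. Cubes of *level* $l$ are the half-open cubes of the grid of spacing $2^{-l}$, and $c_l(x)$ is the center of the one that contains $x$.

**Lemma 2.** *Each $\Theta_e$ is a sum of at most $C\log m$ pieces $\tau(x,y)E(x,y)$. Here $|\tau|\le1$ and $E\in\{0,1\}$, and both can be evaluated in constant time. Each piece has a level $l\in[l_0,L]$ and a radius $\rho\in[r_{\min},1]$. It is either* ordinary, *meaning that $\tau$ is constant, or* terminal, *in which case $l=L$. Furthermore:*

*(i) If $E(x,y)=1$, then $\bigl||x-y|^2-\rho^2\bigr|<24\cdot4^{-l}$.*

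*(ii) For every $s\in2^{-l}\mathbb Z^3$ there are discrete labels $\alpha_s(x)$ and $\beta_s(y)$, each computable in constant time, such that*

$$E(x,y)\,\mathbf 1[c_l(y)-c_l(x)=s]=\mathbf 1[\alpha_s(x)=\beta_s(y)].\tag{12}$$

*Proof.* Put $\bar x=c_l(x)$ and $\bar y=c_l(y)$. We start from the identity

$$|x-\bar y|^2+\bigl(|y-\bar x|^2-|\bar y-\bar x|^2\bigr)=|x-y|^2+2(x-\bar x)\cdot(y-\bar y).\tag{13}$$

The last term is at most $\frac32 4^{-l}$ in absolute value. Define the integers

$$u_l(x,\bar y):=\bigl\lfloor4^l|x-\bar y|^2\bigr\rfloor,\qquad v_l(y,\bar x):=\bigl\lfloor4^l\bigl(|y-\bar x|^2-|\bar y-\bar x|^2\bigr)\bigr\rfloor,$$

and, for a radius $\rho$, $z_l:=u_l+v_l-\lfloor4^l\rho^2\rfloor$. With $q:=|x-y|^2-\rho^2$, Eq. (13) gives

$$|z_l-4^lq|<4.\tag{14}$$

Let $H:=\mathbf 1[q\le0]$ and $H_l:=\mathbf 1[z_l\le0]$. If $H_l\ne H_{l-1}$, then Eq. (14) at the two levels gives $|4^lq|<16$, so that $|z_l|<20$ and $|z_{l-1}|<8$. If $H\ne H_L$, then $|z_L|<4$. Telescoping from $l_0$ to $L$ thus gives the exact identity

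$$\begin{aligned}H=H_{l_0}&+\sum_{l=l_0+1}^L\ \sum_{|i|<20,\ |j|<8}\bigl(\mathbf 1[i\le0]-\mathbf 1[j\le0]\bigr)\,\mathbf 1[z_l=i,\ z_{l-1}=j]\\&+\sum_{|i|<4}\bigl(H-\mathbf 1[i\le0]\bigr)\,\mathbf 1[z_L=i].\end{aligned}\tag{15}$$

The terms in the first sum are ordinary pieces, and those in the last sum are terminal pieces.

Now $\Theta_e$ is the difference of $H$ for $\rho=r_e^+$ and $\rho=r_e^-$. The difference of the two terms $H_{l_0}$ is the sum of $\mathbf 1[u_{l_0}+v_{l_0}=n]$ over the integers $n$ with $4^{l_0}(r_e^-)^2<n\le4^{l_0}(r_e^+)^2$. There are at most $4^{l_0}$ of these. Each is an ordinary piece $\mathbf 1[z_{l_0}=0]$ with radius $\rho=2^{-l_0}\sqrt n$.

Property (i) follows from Eq. (14) and $|z_l|<20$. For (ii), take $E=\mathbf 1[z_l=i,\ z_{l-1}=j]$. Put $g=c_l(x)+s$ and $h=c_l(y)-s$, and define

$$\begin{aligned}\alpha_s(x)&:=\bigl(g,\ u_l(x,g),\ u_{l-1}(x,c_{l-1}(g))\bigr),\\ \beta_s(y)&:=\bigl(c_l(y),\ i+\lfloor4^l\rho^2\rfloor-v_l(y,h),\ j+\lfloor4^{l-1}\rho^2\rfloor-v_{l-1}(y,c_{l-1}(h))\bigr).\end{aligned}$$

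The first components agree exactly when $c_l(y)-c_l(x)=s$. In that case the other two agree exactly when $z_l=i$ and $z_{l-1}=j$. For pieces with a single condition, omit the third component. ∎

If $E(x,y)=1$, then (i) and the choice of $l_0$ give $\bigl||x-y|-\rho\bigr|\le2^{-l}/4$. The displacement $c_l(y)-c_l(x)$ differs from $y-x$ by at most $\sqrt3\,2^{-l}$, so it belongs to

$$\Sigma:=\bigl\{s\in2^{-l}\mathbb Z^3:\ \bigl||s|-\rho\bigr|\le2\cdot2^{-l}\bigr\}.$$

The cubes of side $2^{-l}$ centered on $\Sigma$ cover the sphere of radius $\rho$ and lie in a shell of thickness $C2^{-l}$. Together with (i) and (A1), this gives

$$C^{-1}4^l\le|\Sigma|\le C4^l,\qquad\int E(x,y)\,P(dy)\le C4^{-l}\frac mN.\tag{16}$$

The second bound also holds with the integral taken over $x$.

The powers $4^l$ and $4^{-l}$ in Eq. (16) cancel, and this is what makes the method work. In $d$ dimensions their product would be $2^{(d-3)l}$.

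### 3.2. The random kernel

For a cube $Q$ of level $l_0$, we draw a function $f$ in three steps.

1. For each pair $e$, choose one piece $\tau_eE_e$ of $\Theta_e$ uniformly and independently. Denote its level, set of displacements, and labels by $l_e$, $\Sigma_e$, $\alpha^e$, and $\beta^e$. The total number of choices is $n_{\rm c}\le C\Lambda^{1/2}$. Give an ordinary pair the rank $l_e$ and a terminal pair the rank $L+1$. Let $\mathcal T$ be a spanning tree on the slots with the largest total rank.

2. For each $e\in\mathcal T$, draw $s_e$ uniformly and independently from $\Sigma_e$. Define a template $t_1,\dots,t_k$ by taking $t_1$ to be the center of $Q$ and $t_b-t_a=s_e$ for $e=(a,b)\in\mathcal T$. If two template points are closer than $3r_{\min}/4$, *reject* the draw and set $f=0$.

3. For each ordinary pair $e=(a,b)\notin\mathcal T$, let $\Sigma'_e$ be the set of points of $2^{-l_e}\mathbb Z^3$ within distance $2k\,2^{-l_e}$ of $t_b-t_a$. Then $1\le|\Sigma'_e|\le C$. Draw $s_e$ uniformly from $\Sigma'_e$, and assign a uniform random sign $\sigma_e(\cdot)$ to every label. All these choices are independent.

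Unless the draw is rejected, we set

$$f:=n_{\rm c}\,\mathbf 1[x_1\in Q]\prod_{e=(a,b)}\tau_e(x_a,x_b)F_e(x_a,x_b),\tag{17}$$

where

$$F_e(x,y):=\begin{cases}|\Sigma_e|\;\mathbf 1[\alpha^e_{s_e}(x)=\beta^e_{s_e}(y)],&e\in\mathcal T,\\[2pt] |\Sigma'_e|\;\sigma_e(\alpha^e_{s_e}(x))\,\sigma_e(\beta^e_{s_e}(y)),&e\notin\mathcal T\text{ ordinary},\\[2pt] E_e(x,y),&e\notin\mathcal T\text{ terminal}.\end{cases}\tag{18}$$

The choice of tree has the following consequence. If $e\notin\mathcal T$, then every edge on the tree path between the ends of $e$ has rank at least that of $e$, since otherwise an exchange would increase the total rank. The tree therefore already fixes the side $e$ to the resolution of its own cubes. Only boundedly many displacements remain possible, and the side can be replaced by a bounded product of one-point functions.

### 3.3. Bias and variance of the split bin

**Lemma 3.** *The function $f$ has the following properties.*

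*(i) It is zero, or it is supported in the product of the separated balls $W_a$ of radius $r_{\min}/50$ around $t_a$.*

*(ii) At every point, $\langle f\rangle_{\rm alg}=\mathbf 1[x_1\in Q]\,\Theta$.*

*(iii) Under (A1), $\int\langle f^2\rangle_{\rm alg}\,dP^{\otimes k}\le C\Lambda\,P(Q)\,(m/N)^{k-1}$.*

*Proof.* Call a tuple *aligned* if $x_1\in Q$ and its labels agree on every edge of $\mathcal T$. The function $f$ vanishes on all other tuples. For an aligned tuple, Eq. (12) gives

$$|x_b-x_a-s_e|\le\sqrt3\,2^{-l_e}\qquad\text{for }e=(a,b)\in\mathcal T.\tag{19}$$

(i) Summing Eq. (19) along the path from slot 1 gives $|x_a-t_a|\le k\sqrt3\,2^{-l_0}\le r_{\min}/50$. If the draw is not rejected, the balls are more than $r_{\min}/2$ apart.

(ii) Fix the pieces, the displacements on the tree, and an aligned tuple. Suppose first that the draw is not rejected. Let $e=(a,b)\notin\mathcal T$ be ordinary, with level $l$. All edges on its tree path have level at least $l$, so Eq. (19) gives

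$$\bigl|c_l(x_b)-c_l(x_a)-(t_b-t_a)\bigr|\le k\sqrt3\,2^{-l}.$$

The true displacement thus belongs to $\Sigma'_e$. Averaging $F_e$ over the signs gives $|\Sigma'_e|\,\mathbf 1[\alpha^e_{s_e}(x_a)=\beta^e_{s_e}(x_b)]$. By Eq. (12), averaging this over $s_e$ gives $E_e(x_a,x_b)$. Hence the mean of $f$ over step 3 is

$$n_{\rm c}\,\mathbf 1[x_1\in Q]\prod_{e\in\mathcal T}\tau_eF_e\prod_{e\notin\mathcal T}\tau_eE_e.\tag{20}$$

This formula is also correct for tuples that are not aligned, since both sides vanish.

It is correct for rejected draws as well. Indeed, if the expression (20) is nonzero, then the tuple is aligned and every $E_e$ equals one. All separations are then at least $r_{\min}-2^{-l_0}/4$. The template points are within $r_{\min}/50$ of the $x_a$, so they are more than $3r_{\min}/4$ apart, and the draw is not rejected.

Averaging the expression (20) over step 2 replaces each $F_e$ by $E_e$. Averaging over step 1 then gives $\mathbf 1[x_1\in Q]\prod_e\Theta_e$.

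(iii) The factors outside the tree are bounded by $C$. For $e\in\mathcal T$, the mean of $F_e^2$ over $s_e$ is $|\Sigma_e|E_e$. Therefore

$$\langle f^2\rangle_{\rm alg}\le Cn_{\rm c}\sum_{\text{choices of pieces}}\mathbf 1[x_1\in Q]\prod_{e\in\mathcal T}|\Sigma_e|E_e.$$

Integrate each term from the leaves of $\mathcal T$ toward slot 1. By Eq. (16), each edge contributes at most $Cm/N$, whatever its level. The last integration gives $P(Q)$. There are $n_{\rm c}$ terms, and $n_{\rm c}^2\le C\Lambda$. ∎

We can now define the estimator. For each cube $Q$ of level $l_0$ and each pass $\mu=1,\dots,T$, draw a kernel $f_{Q,\mu}$ and a uniformly random subcatalog $R'_{Q,\mu}\subseteq R$ of size $N$, all independently. Set

$$Z:=\frac1T\sum_{\mu=1}^T\sum_QS(f_{Q,\mu};D,R'_{Q,\mu}).\tag{21}$$

Cubes that contain no object contribute zero and are skipped.

*Proof of Theorem 1(a) and (b).* Each $U_J$ is an average over tuples of distinct objects. The mean of $S(f;D,R')$ over the subcatalog is therefore $S(f;D,R)$. By Lemma 3(ii) and linearity in $f$, the term $(Q,\mu)$ has mean $S(\mathbf 1[x_1\in Q]\Theta;D,R)$. Summing over $Q$ proves (a).

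Given the catalogs, the terms of Eq. (21) are independent. Their variances add, and each variance is at most the second moment. Unconditionally, $R'_{Q,\mu}$ consists of $N$ independent points from $P$ and is independent of $D$ and $f_{Q,\mu}$. Lemmas 1 and 3 thus give

$$\langle(Z-S)^2\rangle\le\frac1T\sum_QCN^{-k}\int\langle f_{Q,1}^2\rangle_{\rm alg}\,dP^{\otimes k}\le\frac{C\Lambda}{TN^k}\Bigl(\frac mN\Bigr)^{k-1}=\frac{C\Lambda}{\theta T}\,G^2p.$$

This proves (b). ∎

## 4. Computation time

### 4.1. The numerator

*Proof of Theorem 1(c).* We bound the preparation, the drawing of the subcatalogs, and the evaluation of the counts in turn.

*Preparation.* Let $Q^*$ be the ball of radius $k$ around the center of $Q$. It contains all the balls $W_a$. Every point of space belongs to at most $C$ of the sets $Q^*$, so

$$\sum_QP(Q^*)\le C.\tag{22}$$

The lists $D\cap Q^*$ and $R\cap Q^*$ are built by hashing in total time $CN_{\rm r}$. By (A1), at most $CN$ cubes contain an object. All the sets $\Sigma$ can be tabulated in time $C8^L\le Cm^{3/4}$.

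*Subcatalogs.* Only $R'\cap Q^*$ is needed. Its size has a hypergeometric distribution, which is tabulated once for each $Q$ in time $C(1+|R\cap Q^*|)$. We draw the size by scanning this table upward, and choose the members by a partial shuffle. This takes time $C(1+|R'\cap Q^*|)$. By Eq. (22), the expected total per pass is at most $CN$.

*Counts.* Fix a kernel that was not rejected, and one of the $2^k$ sets $J$. Slot $a$ ranges over the objects in $W_a$ of the appropriate catalog. The balls are disjoint, so the objects in a tuple are automatically distinct. We must sum $f$ over the product of these $k$ lists and divide by $(N)_{|J|}(N)_{k-|J|}$.

The terminal edges of $\mathcal T$ divide the slots into connected groups, which may be single slots. By the rank property of the tree, both ends of every terminal pair lie in the same group.

For each group, list all partial tuples whose labels agree along its tree edges. This is done by adding one adjacent slot at a time and looking up its label in a hash table. Give each listed tuple a weight, equal to the product of the factors of Eq. (17) that involve only that group. These are the terminal factors, the signs, and the condition $x_1\in Q$. A sign is drawn when its label is first needed.

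Apart from constants, the remaining factors are equalities of labels along the ordinary edges of $\mathcal T$. These edges join the groups into a tree. For a leaf group, accumulate the weights in a hash table indexed by the label on its connecting edge. Multiply the weight of each tuple of the neighboring group by the entry for its own label, and delete the leaf. When one group is left, add up its weights. The time is linear in the number of objects and of listed partial tuples.

It remains to bound the number of partial tuples. Consider $j$ slots joined by $j-1$ terminal edges of $\mathcal T$. By the last statement of Lemma 1, the expected number of their partial tuples, for given displacements, is at most

$$CN^j\int\mathbf 1[x\in Q^*]\prod_e\mathbf 1[\alpha^e_{s_e}=\beta^e_{s_e}]\,dP^{\otimes j},$$

where $x$ is any one of the $j$ points. Averaging over $s_e$ replaces each indicator by $E_e/|\Sigma_e|$. Equation (16) and the choice of $L$ then give the bound

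$$CN\,P(Q^*)\,\bigl(m\,16^{-L}\bigr)^{j-1}\le CN\,P(Q^*).$$

By Eq. (22), the sum over $Q$ is at most $CN$. Each pass therefore takes expected time at most $CN$. ∎

### 4.2. The denominator

The denominator involves no cancellation, and plain sampling is sufficient.

*Proof of Theorem 2.* Draw $y_1$ uniformly from $R$. Let $Q$ be its cube and $n_Q:=|R\cap Q^*|$. Draw $y_2,\dots,y_k$ uniformly and independently from $R\cap Q^*$, and set

$$Y:=\frac{N_{\rm r}\,n_Q^{k-1}}{(N_{\rm r})_k}\,\Theta(y_1,\dots,y_k).$$

Since $\Theta$ vanishes on repeated objects, $\langle Y\rangle_{\rm alg}=U:=U_\emptyset(\Theta)$. Let $\tilde G$ be the average of $NT$ independent copies of $Y$. We need three moment bounds.

First,

$$\langle Y^2\rangle_{\rm alg}=\frac{N_{\rm r}}{(N_{\rm r})_k^2}\sum\Theta\,n_Q^{k-1},$$

where the sum is over tuples of distinct random objects. Given such a tuple, $n_Q$ is at most $k$ plus a binomial variable with mean at most $CN_{\rm r}m/N$. As $N_{\rm r}m/N\ge1$, it follows that $\langle Y^2\rangle\le CG(m/N)^{k-1}=CG^2/\theta$. Hence

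$$\langle(\tilde G-U)^2\rangle\le\frac{CG^2}{\theta NT}.\tag{23}$$

Second, disjoint random tuples are independent. Two tuples that share $j\ge1$ objects are both in the bin with probability at most $CG(m/N)^{k-j}$. Such pairs make up a fraction at most $CN_{\rm r}^{-j}$ of all pairs of tuples. Therefore

$$\langle(U-G)^2\rangle\le CG\sum_{j=1}^kN^{-j}\Bigl(\frac mN\Bigr)^{k-j}\le\frac{CG^2}{\theta N}.\tag{24}$$

Third, decompose $\Theta$ over products of $k$ cubes of level $l_0$. By (A1), at most $CN$ products contribute, and each consists of separated sets. Since $S$ is an average of $S(\Theta;D,R')$ over subcatalogs, the Cauchy–Schwarz inequality and Lemma 1 give

$$\langle S^2\rangle\le CN\cdot N^{-k}G=CNG^2p.\tag{25}$$

By Eqs. (23) and (24), both $U$ and $\tilde G$ exceed $G/2$, except with probability $C/(\theta N)$. In that case,

$$\Bigl|\frac Z{\tilde G}-\frac SU\Bigr|\le\frac{2|Z-S|}G+\frac{4|S|\,|\tilde G-U|}{G^2}.$$

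Each of $|Z-S|$, $|S|$, and $|\tilde G-U|$ exceeds $t$ times its root mean square with probability at most $t^{-2}$. Inserting Eqs. (8), (23), and (25) gives Eq. (10). ∎

### 4.3. Split catalogs and covariance

Suppose that $R$ has already been split into subcatalogs of size $N$. In Eq. (21) we may then take $R'_{Q,\mu}$ to be one of these, chosen uniformly. The proof of Theorem 1 is unchanged, with $S$ now the numerator of the split estimator, that is, the average of $S(\Theta;D,R')$ over the subcatalogs.

The method also applies to covariance estimation. Let $Z_1$ and $Z_2$ be computed from the same catalogs with independent random numbers, for bins with exact numerators $S_1$ and $S_2$. Theorem 1(a) gives

$${\rm Cov}(Z_1,Z_2)={\rm Cov}(S_1,S_2).\tag{26}$$

The added covariance between bins is therefore diagonal. Equation (26) also holds for two runs in the same bin, so two runs per mock give an unbiased estimate of the covariance matrix of the exact numerators. This is similar in spirit to the linear construction of Keihänen et al. (2022), which removes the noise of small random catalogs.

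## 5. Conclusions

The split method of K19 balances the work spent on data tuples and random tuples. The resulting cost is still proportional to the number of data tuples, $\theta N_{\rm d}m^{k-1}$. We have shown that this number does not determine the cost of the estimator. For every order, the numerator in a sharp bin can be estimated without bias, and with an arbitrarily small fraction of the Poisson variance added, at a cost of a power of $\log m$ per galaxy. The ratio can be computed to the same accuracy.

The saving comes from splitting the bin by resolution. At level $l$, a bin edge is a shell of thickness $4^{-l}$, and there are about $4^l$ directions in which to look for it. Sampling one direction therefore costs a bounded factor in variance at every level. The finest sides form a tree that is summed in linear time, and the other sides are replaced by random signs.

The result has several limitations.

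- The bounds are uniform in $m$ and $N_{\rm d}$ at fixed $A$. This describes growing separations at fixed galaxy density, or growing density with correspondingly weak clustering.
- The cost is per bin and is proportional to $1/\theta$, so narrow bins are expensive.
- The constants have not been optimized. Lemma 2 alone uses about a thousand pieces per level.
- We have not implemented the method, and we do not claim a speed-up for present surveys.
- We have treated bins in the side lengths only, and not bins in the angle to the line of sight.

## Appendix A: Cancellation of the edge terms

We prove Lemma 1. Let $Y_1,\dots,Y_N$ be the points of $R'$, put $\nu_i:=\delta_{X_i}-\delta_{Y_i}$, and define

$$S':=\frac1{(N)_k}\sum_{i_1,\dots,i_k\ \text{distinct}}\int f\,d(\nu_{i_1}\otimes\dots\otimes\nu_{i_k}).$$

The average of $S'$ over all reorderings of $R'$ is $S(f;D,R')$. Reordering does not change the distribution, so by Jensen's inequality it is enough to bound $\langle S'^2\rangle$.

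**Expansion.** The square involves two copies of $f$, with slots $1,\dots,k$ and $1',\dots,k'$. Group its terms by the partial matching between primed and unprimed slots that records which indices coincide. A matching with $j$ pairs has total weight

$$\frac{(N)_{2k-j}}{(N)_k^2}\le CN^{-j}.$$

Fix the matching and average over the $Y_i$. An unmatched slot with index $i$ then carries the measure $\epsilon_i:=\delta_{X_i}-P$. A matched pair of slots carries

$$\delta_{X_i}\otimes\delta_{X_i}-\delta_{X_i}\otimes P-P\otimes\delta_{X_i}+\Delta,\qquad\Delta:=\int\delta_w\otimes\delta_w\,P(dw).$$

On substituting $\delta_{X_i}=\epsilon_i+P$, this becomes a sum of seven terms of the form $\pm\int\eta_w\,\lambda(dw)$. Here $\eta_w$ is one of $\delta_w\otimes\delta_w$, $\delta_w\otimes P$, and $P\otimes\delta_w$, and $\lambda$ is either $\epsilon_i$ or $P$.

Choose one term for each matched pair. Let $B$ be the set of indices that now carry $\epsilon_i$. It contains all the unmatched indices. By Eq. (4), averaging over the data replaces $\bigotimes_{i\in B}\epsilon_i$ by $\omega_{|B|}P^{\otimes|B|}$. This is the constant one if $B$ is empty, and it vanishes if $|B|=1$. If $|B|\ge2$, we apply Eq. (6).

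It follows that $\langle S'^2\rangle$ is at most a sum of $C$ terms of the form

$$CN^{-j}\int|f(x)|\,|f(x')|\prod_{\Gamma}\varphi.\tag{A.1}$$

In such a term, each matched pair of slots is integrated against $\Delta$ or $P\otimes P$, and each unmatched slot against $P$. Every edge of $\Gamma$ joins two slots with different indices. Every unmatched slot lies on at least one edge.

**Bonds.** Call each edge of $\Gamma$ a *bond* with factor $\varphi$, and each matched pair a bond with factor $1/N$. These factors account for $N^{-j}\prod_\Gamma\varphi$ in Eq. (A.1), and every slot belongs to a bond. A bond is *near* if it joins $a$ to $a'$ for some $a$, and *far* otherwise.

A far bond joins points in two different sets $W_a$. If it is a matched pair with measure $\Delta$, the term vanishes. Otherwise it places no constraint on the measure, and its factor is at most $A/m$, by Eq. (5) or because $m\le N$.

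Let $I$ be the set of $a$ for which there is a near bond. There is exactly one near bond for each $a\in I$. The other $2(k-|I|)$ slots all belong to far bonds, so there are at least $k-|I|$ far bonds. Bounding these pointwise, we find that Eq. (A.1) is at most

$$Cm^{-(k-|I|)}\int|f(x)|\,|f(x')|\prod_{a=1}^k\kappa_a(dx_a,dx'_a),\tag{A.2}$$

where $\kappa_a$ is a symmetric measure on $W_a\times W_a$.

For $a\in I$, the measure $\kappa_a$ is $\Delta/N$, $(P\otimes P)/N$, or $\varphi\,P\otimes P$. Its marginals are at most $(A/N)P$. For $a\notin I$, it is $P\otimes P$, and its marginals are at most $P(W_a)P\le C(m/N)P$.

Finally, use $|f(x)||f(x')|\le\frac12[f(x)^2+f(x')^2]$. The expression (A.2) is then at most

$$Cm^{-(k-|I|)}\,N^{-|I|}\Bigl(\frac mN\Bigr)^{k-|I|}\int f^2\,dP^{\otimes k}=CN^{-k}\int f^2\,dP^{\otimes k}.$$

This proves Eq. (11).

For the last statement of the lemma, expand each $\delta_{X_i}$ as $\epsilon_i+P$. The joint density of $j$ data points is then the sum of the moments $\omega$ over all subsets of the points. When the points lie in different sets $W_a$, every factor $\varphi$ is at most $A$, so the density is at most $C$. Random points contribute independent factors of one. ∎

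## Appendix B: The Poisson variance and a clustered example

**Poisson variance.** Let the data points be independent. Let $\bar\Theta$ be the average of $\Theta$ over permutations of the slots, and let $\Pi_a$ denote integration of slot $a$ against $P$.

The mean of $S$ over $R$ is the U-statistic of $D$ with the completely degenerate kernel $\prod_a(1-\Pi_a)\bar\Theta$. Its variance is $k!/(N)_k$ times the squared $L^2(P^{\otimes k})$ norm of this kernel (Hoeffding 1948). This is a lower bound for ${\rm Var}\,S$.

The $\Pi_a$ are commuting orthogonal projections, so the squared norm is at least $\|\bar\Theta\|^2-\sum_a\|\Pi_a\bar\Theta\|^2$. The values of $\bar\Theta$ are multiples of $1/k!$, which gives $\|\bar\Theta\|^2\ge G/k!$. By (A1), $\Pi_a\bar\Theta\le Cm/N$, which gives $\|\Pi_a\bar\Theta\|^2\le CGm/N$. Hence ${\rm Var}(S/G)\ge(1-Cm/N)\,p$.

**A halo model.** Let the data consist of $N/g$ independent, identically distributed halos with $g$ exchangeable members each, where $g$ is fixed. Suppose that the joint density of $j$ members of one halo, relative to $P^{\otimes j}$, is at most a constant times $N^{j-1}$. Suppose also that it vanishes unless the members are within $m^{-1/3}<r_{\min}/2$ of each other. Put

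$$\varphi(x,y):=\frac1N+\mathbf 1\bigl[|x-y|\le m^{-1/3}\bigr].$$

Under (A1), this function satisfies Eq. (5).

To check Eq. (6), condition on the partition of the $j$ indices by halo. Its probability is at most a constant times the product of $N^{1-|B|}$ over its blocks $B$. The moment in Eq. (4) factorizes over the blocks, and it vanishes if any block is a singleton.

The factor for a block $B$ is a signed sum of the joint densities of its subsets $B'$. After multiplication by $N^{1-|B|}$, a nonempty $B'$ contributes at most a constant times $N^{|B'|-|B|}$, and only where its points are close together. This is bounded by the product of $\varphi$ over a tree on $B$ that contains a spanning tree of $B'$. The empty subset is bounded in the same way as a single point. These trees form a graph without isolated vertices, which proves Eq. (6).
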